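# A Short Analysis of Communication Efficient Federated Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedGLB-UCB algorithm of Li and Wang lets $N$ clients learn a $d$-dimensional generalized linear bandit over $T$ rounds with $\tilde O(d\sqrt{NT})$ regret and $\tilde O(dN^2\sqrt T)$ communication. Its original analysis builds one confidence ellipsoid on top of another and then splits the epochs into cases. In this paper, we derive the same bounds, including their logarithmic factors, from two short deterministic inequalities. The first shows that an offline update resets the potential of the online Newton step, so the offline estimator needs no confidence bound of its own. The second is an elliptical potential inequality for blocks of any size, which treats all epochs at once. We also make explicit two qualifications of the original statement, concerning short horizons and the confidence radius.

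## 1. Introduction

In federated bandit learning, several clients face a common decision problem and pool what they learn through a server, without disclosing their samples. For linear rewards, one exchange of sufficient statistics synchronizes them [12]. A generalized linear bandit (GLB) has no such statistics, and each synchronization requires an iterative solver. Li and Wang [9] addressed this with FedGLB-UCB, which alternates online Newton steps (ONS) on the clients with occasional offline fits to all the data. Their main theorem gives the centralized regret rate at a communication cost of order $\sqrt T$, up to logarithms.

Most of their proof is spent on the interaction between the two estimators. They construct a confidence ellipsoid for the offline fit, insert it into a regret bound for ONS, and convert the resulting loss bounds into a second ellipsoid. They then compare each client with a centralized agent, separately in "good" and "bad" epochs. This raises the question of whether the two estimators, or the two kinds of epochs, need separate treatment at all.

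We show that they do not. One potential controls both estimators, because the optimality condition of the offline fit returns it to its initial level. One inequality controls all epochs, because an epoch of $m$ pulls with normalized regret $w$ raises the log-determinant of the covariance matrix by at least $w^2/(m+w^2)$. Beyond elementary facts, the proof quotes only the standard self-normalized bound and the convergence rate of accelerated gradient descent. The original proof needs both as well, and we use none of its own lemmas.

The original statement needs two qualifications. First, its analysis assumes that client $N$ triggers every global update. We recover the theorem under that assumption, and also without it whenever $T\ge N$. Some such condition is necessary, since the bound is false for $T=o(N/\log^2N)$. Second, the local martingales restart in every epoch, while the union bound in [9] ranges only over clients. We cover the epochs by changing one $\log(N/\delta)$ in the radius to $\log(NT/\delta)$. For $T$ above a threshold of order $Nd^4$, up to logarithms, we show that the unchanged radius also works. We make no claim for it below that threshold.

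## 2. Related Work

Filippi et al. [4] introduced UCB algorithms for GLB. The ellipsoid of FedGLB-UCB descends from the online-to-confidence-set conversion of Abbasi-Yadkori et al. [2], which Jun et al. [8] extended to GLB. Zhang et al. [13] tracked the weighted error of ONS [6] directly for logistic rewards, and the local half of our Lemma 1 is essentially their recursion. What we add is that the same potential survives an offline update. Our way of keeping a negative quadratic term next to the noise follows the offset analysis of least squares by Liang et al. [10]. Zhang et al. [14] recently obtained sharper confidence sets for a purely online estimator, under a self-concordance assumption.

In the federated setting, the event trigger and the good/bad epoch argument are due to Wang et al. [12], who assume $T>N$. He et al. [7] gave a simple analysis for linear rewards under a different, asynchronous protocol. The inequality $\det(I+M)\ge1+\operatorname{tr}M$ appears in the matrix potential lemmas of Ruan et al. [11] and Golowich and Moitra [5]. Those lemmas require each increment to be small relative to the current matrix, which is exactly what fails in a bad epoch. Our Lemma 4 has no such requirement. The closest work is [9] itself, and we know of no other proof of its theorem.

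## 3. Preliminaries

In this section, we recall the problem and fix the notation.

### 3.1 Federated Generalized Linear Bandit

In each round $t=1,\dots,T$, the clients $i=1,\dots,N$ act in turn. Client $i$ pulls an arm $x$ from a finite subset $\mathcal A_{t,i}$ of the unit ball of $\mathbb R^d$ and observes
$$y=\mu(x^\top\theta_\star)+\eta,\qquad \theta_\star\in\Theta:=\{\theta:\|\theta\|\le S\}.$$
The regret of this pull is $r=\max_{x'\in\mathcal A_{t,i}}\mu(x'^\top\theta_\star)-\mu(x^\top\theta_\star)$. We write $R_T$ for the total regret of all $NT$ pulls, and $C_T$ for the number of messages between the clients and the server.

**Assumption 1.** The function $\mu$ is $k$-Lipschitz on $[-S,S]$ and continuously differentiable on $(-S,S)$, with $\dot\mu\ge c>0$.

**Assumption 2.** Each noise variable satisfies $|\eta|\le R_{\max}$ and has mean zero given the current arm and the history of the system.

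Our $k,c$ are the $k_\mu,c_\mu$ of [9]. The noise assumption there displays only the client's own history, but its sampling model provides, and its proofs use, the joint history.

### 3.2 Notation

Let $NT\ge2$, $\delta\in(0,1)$ and $\lambda>0$. Write $\|v\|_A^2=v^\top Av$ and
$$\nu=\frac\lambda c,\qquad \sigma=\frac{R_{\max}}c,\qquad K=\frac{k+R_{\max}}c\ge1,\qquad L=d\log\Big(1+\frac{NT}{d\nu}\Big).$$
By the AM–GM inequality, any Gram matrix $G=\sum xx^\top$ of at most $NT$ arms satisfies $\log\det(I+G/\nu)\le L$. As in [9], $O(\cdot)$ absorbs $S$, $\lambda$ and $k/\lambda$, and in communication bounds also a logarithm of $R_{\max}$. In particular, $L=O(d\log(NT))$.

## 4. Methodology

We first describe the algorithm in a form suited to the proof. We then state the lemmas and the theorem, whose proofs are in Appendices A–E.

### 4.1 FedGLB-UCB Algorithm

Let $t_{\rm last}$ be the round of the latest global update and $\theta_{\rm last}$ its output. Both are initially zero. Each client holds a model $\theta\in\Theta$, initially zero, and has two kinds of samples, each carrying a prediction $z$.

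- The *shared* samples are those collected by any client before the latest global update. They have $z=x^\top\theta_{\rm last}$, and $G$ denotes their Gram matrix.
- The *private* samples are the client's own later samples. They have $z=x^\top\theta$, where $\theta$ is the model it held when pulling $x$.

An unmarked sum ranges over both kinds, for the client and moment under discussion. The client maintains $A=\nu I+\sum xx^\top$, $b=\sum xz$ and $\sum z^2$. These depend on the shared samples only through $G$ and $\theta_{\rm last}$.

After pulling $x$ in round $t$, the client forms $A^+=A+xx^\top$ and tests whether
$$(t-t_{\rm last})\log\frac{\det A^+}{\det(\nu I+G)}<D. \tag{1}$$

**• Local update.** If (1) holds, the client computes $g=\mu(x^\top\theta)-y$ and moves to
$$\theta^+=\arg\min_{v\in\Theta}\Big\|v-\theta+\frac gc(A^+)^{-1}x\Big\|_{A^+}.$$

**• Global update.** Otherwise all samples of all clients become shared. Let
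$$f(v)=\sum l(x^\top v,y)+\frac\lambda2\|v\|^2,\qquad l(z,y)=\int_0^z\mu(s)\,ds-yz,\qquad F_t=\frac f{Nt}.$$
Using aggregated gradients, the server finds $\theta_{\rm last}\in\Theta$ with
$$F_t(\theta_{\rm last})\le\min_\Theta F_t+\epsilon_t,\qquad \epsilon_t=\frac1{N^2t^2}. \tag{2}$$
It sets $t_{\rm last}=t$, and every client adopts $\theta_{\rm last}$ and the new $G$. The global updates cut the sequence of pulls into *epochs*. A triggering pull belongs to the epoch that it ends.

**• Arm selection.** With $\hat\theta=A^{-1}b$, the client maximizes $x^\top\hat\theta+\alpha\|x\|_{A^{-1}}$, where
$$\alpha^2=\beta+\nu S^2-\sum z^2+\hat\theta^\top b,$$
truncated at zero if necessary. To specify $\beta$, put $n=Nt_{\rm last}$ and
$$\Gamma=\sum_{\rm private}\frac{g^2}{c^2}\|x\|^2_{(A^+)^{-1}},\qquad \gamma=\sigma\sqrt{\log\det(I+G)+2\log\tfrac1\delta},\qquad \kappa=\sqrt{\frac{2(kn+\lambda)}{\lambda cn}},$$
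$$\rho_0=\sqrt\nu S+2\kappa,\qquad \rho=\rho_0+\sigma\sqrt{d\log\big(1+\tfrac n{d\nu}\big)+2\log\tfrac1\delta},\qquad B_1=\frac1n+\frac{\lambda S^2}2 .$$
Each term of $\Gamma$ uses the $g$ and $A^+$ of its own local update. Before the first global update, $\kappa$ and $1/n$ are read as zero. In this notation, the radius parameter of [9] is
$$\begin{aligned}\beta^{\rm LW}={}&2\rho^2+2\Gamma+4\gamma^2+4\gamma\big(\|\theta_{\rm last}\|+\|\theta_\star\|+\sqrt{B_1}\big)+B_1+1\\&+8\sigma^2\log\Big(\frac{2N}\delta\sqrt{1+\Gamma+\rho^2+4\sigma^4/\delta^2}\Big).\end{aligned}$$
Unless stated otherwise, we take $\beta=\beta^{\rm LW}+8\sigma^2\log T$. Replacing the unknown $\|\theta_\star\|$ by $S$ affects nothing below.

Where the description and the analysis in [9] differ, we have followed the analysis. Thus a global update refreshes the predictions of all shared samples, and the regularizer in $F_t$ has weight $\lambda/(2Nt)$. The solver enters through (2), which is also the hypothesis of their loss difference lemma. We meet (2) with projected accelerated gradient descent for strongly convex functions, in place of their printed routine, which projects only at the end.

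### 4.2 Theoretical Analysis

**• Construction of confidence ellipsoid.** For each sample, let $e=z-x^\top\theta_\star$ be its prediction error and $\xi=\eta/c$ its scaled noise. The ellipsoid contains $\theta_\star$ as soon as $\sum e^2\le\beta$. Since $z$ and $x^\top\theta_\star$ lie in $[-S,S]$, Assumption 1 gives
$$\frac{\mu(z)-y}{c}\,e\ \ge\ e^2-\xi e. \tag{3}$$
We apply (3) to the new sample at a local update, and to all samples at a global update. In both cases it controls the same quantity.

**Lemma 1 (One Potential for Both Updates).** *For every client, initially and after every update,*
$$\Phi:=\|\theta-\theta_\star\|_A^2+\sum(e^2-2\xi e)\ \le\ \rho_0^2+\Gamma .$$

This holds on every sample path, so the dependence of the offline fit on past noise causes no difficulty. Probability enters only when we bound the terms $\xi e$.

**Lemma 2 (Confidence Ellipsoid).** *With probability at least $1-2\delta$, every client satisfies, before each of its pulls,*
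$$\sum e^2\le 2\rho_0^2+2\Gamma+4\gamma^2+4\gamma\|\theta_{\rm last}-\theta_\star\|+8\sigma^2\log\frac{2NT}\delta\le\beta, \tag{4}$$
*and consequently $\|\hat\theta-\theta_\star\|_A\le\alpha$.*

**Corollary 3 (Size of the Radius).** *There is a deterministic $\bar\alpha\ge S$ such that $\alpha\le\bar\alpha$ always, and $\bar\alpha=O\big(K\sqrt{d\log(NT/\delta)+\log K}\big)$.*

**• Regret and communication cost.** It remains to sum the widths $\|x\|_{A^{-1}}$, although each client's matrix omits the recent pulls of the others.

**Lemma 4 (Elliptical Potential for Blocks).** *Split $m$ vectors into nonempty blocks $X_1,\dots,X_B$. Let $V_0\succ0$ and $V_j=V_{j-1}+\sum_{x\in X_j}xx^\top$. If $0\le w_j\le\sum_{x\in X_j}\|x\|_{V_{j-1}^{-1}}$ for all $j$, then*
$$\Big(\sum_j w_j\Big)^2\le\Big(m+\sum_jw_j^2\Big)\log\frac{\det V_B}{\det V_0}.$$

We use this lemma twice. With single pulls as blocks, it turns (1) into a cap on the regret of an epoch. With epochs as blocks, it turns that cap into the final bound.

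**Theorem 5 (Regret and Communication Cost of FedGLB-UCB).** *Let Assumptions 1 and 2 hold, and set $\epsilon_t=1/(N^2t^2)$ and $D=T/(Nd\log(NT))$. Then*
$$C_T=O\big(dN^2\sqrt T\log^2(NT)\big),$$
*and with probability at least $1-2\delta$,*
$$R_T\le2k\bar\alpha\big(\sqrt{NTL}+NL\sqrt{2D}\big)+2kSNL. \tag{5}$$
*On the same event, if $T\ge N$, or if client $N$ triggers every global update, then*
$$R_T=O\Big(\frac{k(k+R_{\max})}{c}\,d\sqrt{NT}\log\frac{NT}\delta\Big). \tag{6}$$
*If $T\ge16\nu N(dL\log(NT))^2$, these conclusions also hold with $\beta=\beta^{\rm LW}$.*

Table 1 compares the two proofs.

**Table 1.** Steps of the two analyses.

| Step | Li and Wang [9] | This paper |
|---|---|---|
| Warm start of ONS | Separate ellipsoid, through an integrated Hessian and a nonlinear projection | Not needed |
| Prediction errors | Two loss bounds, each converted by strong convexity | One potential |
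| Noise | Three self-normalized bounds and two implicit inequalities | One self-normalized bound and Ville's inequality |
| Regret | Centralized agent, determinant ratios, good and bad epochs | Lemma 4 |
| Number of epochs | Long and short epochs | Cauchy–Schwarz |

## 5. Conclusion

We have reduced the analysis of FedGLB-UCB to a potential that global updates reset and an elliptical inequality that allows large blocks. Lemma 1 does not depend on when the global updates occur, and Lemma 4 does not depend on the reward model, so each may be useful for other protocols. One further direction is to find a similar reset for the local-Hessian potential of [14], which could remove the factor $1/c$ from the leading term of the regret.

## Appendix A. Technical Lemmas

Number all pulls chronologically, and let $\mathcal F_j$ be the history up to and including the choice of the $j$-th arm $x_j$. By Assumption 2 and Hoeffding's lemma, $\mathbb E[\exp(a\xi_j)\mid\mathcal F_j]\le\exp(a^2\sigma^2/2)$ for all real $a$.

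**Lemma 6 (Self-Normalized Bound, Theorem 1 of [1]).** *Let $G_m=\sum_{j\le m}x_jx_j^\top$. With probability at least $1-\delta$, for all $m$,*
$$\Big\|\sum_{j\le m}\xi_jx_j\Big\|^2_{(I+G_m)^{-1}}\le\sigma^2\Big(\log\det(I+G_m)+2\log\frac1\delta\Big).$$

**Lemma 7 (Offset Martingale Bound).** *Let $a_j$ be $\mathcal F_j$-measurable and $\delta'\in(0,1)$. With probability at least $1-\delta'$, for all $m$,*
$$\sum_{j\le m}(4\xi_ja_j-a_j^2)\le8\sigma^2\log(1/\delta').$$

*Proof.* The exponential of the left side divided by $8\sigma^2$ is $\prod_{j\le m}\exp\big(\frac{\xi_ja_j}{2\sigma^2}-\frac{a_j^2}{8\sigma^2}\big)$. This is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $1/\delta'$ with probability at most $\delta'$. ∎

**Lemma 8 (Accelerated Gradient Descent, Theorem 10.42 of [3]).** *Let $F$ be $a$-strongly convex and $M$-smooth on $\mathbb R^d$, with minimizer $\bar v$ over $\Theta$. Let $\Pi$ be the Euclidean projection onto $\Theta$. From $v_0=\tilde v_0\in\Theta$, iterate*
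$$v_{j+1}=\Pi\Big(\tilde v_j-\frac{\nabla F(\tilde v_j)}M\Big),\qquad \tilde v_{j+1}=v_{j+1}+\frac{\sqrt M-\sqrt a}{\sqrt M+\sqrt a}(v_{j+1}-v_j).$$
*Then $F(v_j)-F(\bar v)\le(1-\sqrt{a/M})^j\big[F(v_0)-F(\bar v)+\frac a2\|v_0-\bar v\|^2\big]$.*

## Appendix B. Proof of Lemma 1

Write $u=\theta-\theta_\star$. Initially, $\Phi=\nu\|\theta_\star\|^2\le\rho_0^2$.

**• Local update.** The new sample has $e=x^\top u$. Projection onto $\Theta$ in the $A^+$-norm does not increase the distance to $\theta_\star$ in that norm. Expanding the square and using (3),
$$\begin{aligned}\|\theta^+-\theta_\star\|^2_{A^+}&\le\|u\|_A^2+e^2-\frac{2g}ce+\frac{g^2}{c^2}\|x\|^2_{(A^+)^{-1}}\\&\le\|u\|_A^2-(e^2-2\xi e)+\frac{g^2}{c^2}\|x\|^2_{(A^+)^{-1}}.\end{aligned}$$
Thus $\Phi$ increases by no more than $\Gamma$ does.

**• Global update.** Now $\theta=\theta_{\rm last}$, $\Gamma=0$, and every sample has $e=x^\top u$. Hence $\|u\|_A^2=\nu\|u\|^2+\sum e^2$. Since $\nabla f(\theta)=\sum(\mu(z)-y)x+\lambda\theta$, summing (3) gives
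$$\begin{aligned}\Phi=\nu\|u\|^2+2\sum(e^2-\xi e)&\le\nu\|u\|^2-2\nu\,\theta^\top u+\frac2c\nabla f(\theta)^\top u\\&=\nu\|\theta_\star\|^2-\nu\|\theta\|^2+\frac2c\nabla f(\theta)^\top u .\end{aligned}$$
For an exact minimizer the last term is nonpositive, so $\Phi\le\nu S^2$.

To allow for the error in (2), take $h\in(0,1]$. We have $\theta-hu\in\Theta$ and $\|u\|\le2S$, and $f$ is $(kn+\lambda)$-smooth on $\Theta$. Therefore
$$-\frac1n\le f(\theta-hu)-f(\theta)\le-h\nabla f(\theta)^\top u+2h^2(kn+\lambda)S^2 .$$
With $h=\frac{\lambda}{kn+\lambda}\cdot\frac{\kappa}{\kappa+2\sqrt\nu S}$, this yields
$$\frac2c\nabla f(\theta)^\top u\le\frac2{cnh}+\frac{4h(kn+\lambda)S^2}c\le\kappa(\kappa+2\sqrt\nu S)+2\kappa\sqrt\nu S .$$
So $\Phi\le\nu S^2+4\kappa\sqrt\nu S+\kappa^2\le\rho_0^2$. ∎

## Appendix C. Proof of Lemma 2 and Corollary 3

*Proof of Lemma 2.* Drop the first term of $\Phi$ in Lemma 1, double, and rearrange:
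$$\sum e^2\le2\rho_0^2+2\Gamma+\sum(4\xi e-e^2).$$

**• Shared samples.** These form an initial segment of the chronological sequence, so Lemma 6 applies. Put $u=\theta_{\rm last}-\theta_\star$. By Cauchy–Schwarz, with probability at least $1-\delta$, at all times,
$$\sum_{\rm shared}(4\xi e-e^2)\le4\gamma\|u\|_{I+G}-\|u\|_G^2\le4\gamma\|u\|+4\gamma\|u\|_G-\|u\|_G^2\le4\gamma\|u\|+4\gamma^2 .$$

**• Private samples.** Test (1) always holds when $t=t_{\rm last}$, so there are at most $T$ global updates. Fix a client $i$ and $p\in\{0,\dots,T\}$. If client $i$ makes pull $j$ after exactly $p$ global updates, let $a_j=x_j^\top(\theta-\theta_\star)$, with $\theta$ its model before that pull. Otherwise let $a_j=0$.

Each $a_j$ is $\mathcal F_j$-measurable, and the client's private sums in that epoch are partial sums of $4\xi_ja_j-a_j^2$. Apply Lemma 7 with $\delta'=\delta/(2NT)$ to each of the $N(T+1)\le2NT$ pairs $(i,p)$. With probability at least $1-\delta$, for all clients at all times,
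$$\sum_{\rm private}(4\xi e-e^2)\le8\sigma^2\log(2NT/\delta).$$

This proves the first inequality of (4). The second holds term by term.

Finally, let $q(v)=\sum(z-x^\top v)^2+\nu\|v\|^2$. Completing the square gives $q(v)=\|v-\hat\theta\|_A^2+q(\hat\theta)$, where $q(\hat\theta)=\sum z^2-\hat\theta^\top b$. By (4), $q(\theta_\star)\le\beta+\nu S^2$, so $\|\theta_\star-\hat\theta\|_A^2\le\alpha^2$. ∎

*Proof of Corollary 3.* Since $q(\hat\theta)\ge0$, we have $\alpha^2\le\beta+\nu S^2$. Next, $|g|\le2kS+R_{\max}$ and
$$\|x\|^2_{(A^+)^{-1}}=1-\frac{\det A}{\det A^+}\le\log\frac{\det A^+}{\det A}.$$
Telescoping gives $\Gamma\le(2kS+R_{\max})^2L/c^2$.

Let $\Lambda=d\log(NT/\delta)$. From the definitions, $\sigma\le K$, $\nu S^2\le\rho_0^2=O(K)$ and $B_1=O(1)$. Hence $\Gamma$, $\gamma^2$ and $\rho^2$ are $O(K^2\Lambda)$. Substitution gives $\beta+\nu S^2=O(K^2(\Lambda+\log K))$ on every sample path. Take $\bar\alpha$ to be the larger of $S$ and the square root of this bound. ∎

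## Appendix D. Proof of Lemma 4 and Theorem 5

*Proof of Lemma 4.* Let $m_j=|X_j|$. For $M\succeq0$, expanding the product of eigenvalues shows that $\det(I+M)\ge1+\operatorname{tr}M$. Using this, then Cauchy–Schwarz, then $\log(1+s)\ge s/(1+s)$, we get
$$\log\frac{\det V_j}{\det V_{j-1}}\ge\log\Big(1+\sum_{x\in X_j}\|x\|^2_{V_{j-1}^{-1}}\Big)\ge\log\Big(1+\frac{w_j^2}{m_j}\Big)\ge\frac{w_j^2}{m_j+w_j^2}.$$
Sum over $j$. By Cauchy–Schwarz, the right sides add up to at least $(\sum_jw_j)^2/(m+\sum_jw_j^2)$. ∎

*Proof of Theorem 5.*

**• Regret.** Work on the event of Lemma 2. If a client pulls $x$ and its best arm is $x_\star$, then
$$x_\star^\top\theta_\star\le x_\star^\top\hat\theta+\alpha\|x_\star\|_{A^{-1}}\le x^\top\hat\theta+\alpha\|x\|_{A^{-1}}\le x^\top\theta_\star+2\bar\alpha\|x\|_{A^{-1}}.$$
Also $r\le2kS$. So the normalized regret $w=r/(2k\bar\alpha)$ of each pull satisfies
$$w\le\|x\|_{A^{-1}}\qquad\text{and}\qquad w\le S/\bar\alpha\le1 .$$

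Fix an epoch. Set aside its triggering pull and its pulls in round $t_{\rm last}$, which number at most $N$ together. The remaining pulls of a given client, if any, occupy rounds $t_{\rm last}+1,\dots,t$ for some $t$, and the last of them satisfies (1). Apply Lemma 4 to them as singleton blocks, starting from the client's matrix $V_0\succeq\nu I+G$. The square of their total normalized regret is at most
$$2(t-t_{\rm last})\log\frac{\det A^+}{\det(\nu I+G)}<2D .$$
Hence the total normalized regret $w_p$ of any epoch $p$ satisfies
$$w_p\le H:=N\sqrt{2D}+NS/\bar\alpha .$$

Now apply Lemma 4 with the nonempty epochs as blocks and $V_0=\nu I$. Its hypothesis holds because every client has $A\succeq\nu I+G=V_{p-1}$ during epoch $p$. With $W=\sum_pw_p$, we have $\sum_pw_p^2\le HW$, so
$$W^2\le(NT+HW)L,\qquad\text{and therefore}\qquad W\le\sqrt{NTL}+HL .$$
Multiplying by $2k\bar\alpha$ proves (5).

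For (6) we may assume $K\le NT$, since otherwise $R_T\le2kSNT$ already suffices. Then $\bar\alpha=O(K\sqrt{d\log(NT/\delta)})$, while $\sqrt{NTL}$ and $NL\sqrt D$ are both $O(\sqrt{NTd\log(NT)})$. So the first term of (5) has the order in (6). If $T\ge N$, so does the last, because $N\le\sqrt{NT}$. If instead client $N$ triggers every update, at most one pull per epoch is set aside, and the last term becomes $2kSL$.

**• Communication cost.** Let the global updates occur in rounds $t_1<t_2<\cdots$, with $t_0=0$, and put $\ell_j=\log(\det V_j/\det V_{j-1})$. The client that triggers update $j$ has $A^+\preceq V_j$, so the failure of (1) gives $D\le(t_j-t_{j-1})\ell_j$. By Cauchy–Schwarz,
$$p\sqrt D\le\sum_{j\le p}\sqrt{(t_j-t_{j-1})\ell_j}\le\sqrt{t_pL}. \tag{7}$$
On every sample path, there are thus at most $P:=\sqrt{TL/D}=O(d\sqrt N\log(NT))$ global updates.

To achieve (2), extend $\mu$ continuously by constants outside $[-S,S]$. This leaves $F_t$ unchanged on $\Theta$, and makes it $\frac\lambda{Nt}$-strongly convex and $(k+\frac\lambda{Nt})$-smooth on $\mathbb R^d$. On $\Theta$ we have $\|\nabla F_t\|\le2kS+R_{\max}+\lambda S$, so the bracket in Lemma 8 is at most $C_0=2S(2kS+R_{\max}+2\lambda S)$. It therefore suffices to run
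$$\Big\lceil\sqrt{1+kNt/\lambda}\,\log(1+C_0N^2t^2)\Big\rceil=O\big(\sqrt{NT}\log(NT)\big)$$
iterations.

Each iteration takes $2N$ messages of $d$ numbers. Each update takes $O(N)$ further messages of $O(d^2)$ numbers. Multiplying by $P$ gives $C_T=O(dN^2\sqrt T\log^2(NT))$. Counting scalars instead gives $O(d^3N^{1.5}\log(NT)+d^2N^2\sqrt T\log^2(NT))$, as in [9].

The last assertion of the theorem is verified in Appendix E.1. ∎

## Appendix E. Additional Explanation about Theorem 5

### E.1 The unchanged radius

We need only distribute the failure probability differently in the proof of Lemma 2. Since $P^2=NdL\log(NT)$, the condition on $T$ reads $NT\ge16\nu P^4$. Put $\tau_0=1$ and $\tau_p=2\sqrt{pP}$ for $1\le p\le P$, so that $\sum_p1/\tau_p\le2$.

Apply Lemma 7 to the pair $(i,p)$ with $\delta'=\delta/(2N\tau_p)$. The total failure probability is still at most $\delta$, and $T$ is replaced by $\tau_p$ in (4). For $p\ge1$, inequality (7) gives $n=Nt_p\ge p^2NT/P^2\ge\nu\tau_p^4$. Therefore
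$$8\sigma^2\log\tau_p\le2\sigma^2\log\Big(1+\frac n\nu\Big)\le2\sigma^2d\log\Big(1+\frac n{d\nu}\Big)\le2\rho^2-2\rho_0^2,$$
and this is also true for $p=0$. Thus $\sum e^2\le\beta^{\rm LW}$, and the rest of the proof is unchanged. ∎

### E.2 Short horizons

Bound (6) cannot hold for all $N$ and $T$, whichever of the two radii is used. Take logistic rewards, $d=2$, $S=\lambda=1$ and $\theta_\star\in\{(0,1),(0,-1)\}$. Let $T\le N$, with $N$ so large that $D\le\log(1+1/\nu)$. In round 1, offer the arms $(\pm1,0)$ to client 1 and the arms $(0,\pm1)$ to all other clients.

Client 1 triggers a global update, and no further update can occur in that round. The other clients therefore choose on the basis of one sample whose law does not depend on the sign of $\theta_\star$. For one of the two signs, with probability at least $1/2$, at least half of them choose wrongly. Each mistake costs at least $2c$, so $R_T\ge c(N-1)$. For fixed $\delta<1/4$, this contradicts (6) when $T=o(N/\log^2N)$.
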